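# Lexicographic Flow with Small Capacities in Sublinear Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kozen's algorithm for the lexicographic flow problem computes one max flow per priority, and each computation must wait for the previous one. We show that much of this waiting can be avoided when the capacities are small integers and there are no anchors (lower bounds). For unit capacities on $n$ nodes and $m$ edges, with any number of priorities and arbitrary ties, we give a randomized parallel algorithm that uses polynomially many processors and time $\tilde O(\min(m^{1/2},n^{6/7}))$. The time is also $\tilde O(n^{3/4})$ if each node has only $O(1)$ edges of any one priority. For integer capacities with sum $N$, it is $\tilde O(N^{6/7})$ on $N^{O(1)}$ processors.

## 1 Introduction

In a *lexicographic flow problem*, the nodes of a bipartite graph have capacities and the edges are divided into $r$ priority classes. One maximizes the flow on the first class, then the flow on the second subject to that, and so on. Kozen [13] showed that class weights enforcing this order on all instances must grow exponentially, and he solved the problem without weights by a sequence of $r$ max flow stages. With unit capacities it is the *rank-maximal matching problem* of Irving, Kavitha, Mehlhorn, Michail and Paluch [10]; see also [12, 18].

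A single stage is now cheap. An integral max flow can be found in nearly linear expected time [20] and, for small capacities, in randomized polylogarithmic parallel time [11, 17]. Our concern is the number of stages that must follow one another. Even if classes with no usable edge are skipped, this number can be of order $\min(r,n)$ on a graph with $n$ nodes. The sublinear parallel algorithms for weighted matching [8, 9] do not help, since their times are multiplied by the bit length of the weights, here $\Omega(r)$.

The closest earlier results concern unit capacities and no ties. The optimum is then the greedy matching. Mayr and Subramanian [15] showed that greedy matching is complete for comparator circuits, and that such circuits can be evaluated in parallel time about the square root of their size. Feder, Megiddo and Plotkin [5] obtained a square root bound for stable matching. Ties add a difficulty: a stage no longer fixes the flow on its edges, and later stages may rearrange it along long paths.

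We handle arbitrary ties. For unit capacities, no anchors and $m$ edges, our randomized algorithm takes parallel time
$$\tilde O\big(\min(m^{1/2},\; n^{6/7},\; \Delta^{1/4}n^{3/4})\big),$$
where $\Delta$ is the largest number of equal-priority edges at a node. The first bound extends the square root bound from greedy matching to all priority assignments. The second is sublinear in $n$ even on complete bipartite graphs. We know of no published bound of the form $n^{1-\epsilon}$ for rank-maximal matching with an unrestricted number of ranks, even on sparse graphs.

Theorem 4.5 gives the result for integer capacities. The improvement is in parallel time, not total work. The bounds depend polynomially on the capacities, and we do not treat real capacities or anchors in the input. (The algorithm of [13] also starts from an empty anchor set.)

Several ingredients are borrowed. Random matrices for matching go back to Lovász [14] and were applied to rank-maximal matching by Kavitha and Shah [12]. Section 4.2 adapts deferred acceptance [7], in its fixed-point form [6], to subspaces. Approximating first and then removing the remaining errors one at a time is the plan of [5, 8, 9]. The pruning in Lemma 3.3 resembles basis isolation for algebraic branching programs [1]. The reweighting in Section 4.3 is Clarkson's [4], used much as in Assadi's approximate matching algorithm [2].

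In Section 2, we express the problem as a recurrence on pairs of subspaces. In Section 3, we show that a guess within distance $k$ of every term of the recurrence can be made exact in time $\tilde O(k)$. In Section 4, we give two ways to find such a guess.

## 2 Problem Statement

An instance consists of a bipartite graph $(U,V,E)$, a positive integer capacity $c(v)$ for each node, and a partition of $E\neq\varnothing$ into nonempty classes $A_1,\ldots,A_r$, listed from highest priority to lowest. A *flow* is a map $f:E\to\mathbb R_{\ge0}$ whose sum over the edges at each node $v$ is at most $c(v)$. Its *profile* is the vector whose $i$th entry is $\sum_{e\in A_i}f(e)$. We want a flow whose profile is lexicographically maximum. This is the problem of [13] with integer capacities and $M=\varnothing$.

Our bounds use three parameters:

- $N$ is the sum of all capacities;
- $h=\sum_i\nu_i$, where $\nu_i$ is the max flow value when only $A_i$ may be used;
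- $\Delta$ is the largest total capacity of the neighbors of one node within one class.

With unit capacities, $N=n$, $h\le m$, and $\Delta$ is as in Section 1.

*Time* means time on a PRAM with $N^{O(1)}$ processors, and $\tilde O$ hides powers of $\log N$. We use the following known facts.

1. Over a prime field of size $N^{O(1)}$, ranks, bases of kernels and images, and solutions of linear systems of size $N^{O(1)}$ can be computed in time $\tilde O(1)$ [3, 16].
2. A maximum-weight bipartite matching with integer weights of size $N^{O(1)}$ can be found in time $\tilde O(1)$ with error probability at most $1/N$ [11, 17].
3. A nonzero polynomial of degree $d$ over a field of size $q$ vanishes at a uniformly random point with probability at most $d/q$ [19].

### 2.1 From Flows to Profiles

The flows form an integral polytope, and the lexicographically maximum flows form a face of it. Hence some optimum is integral. Replace each node $v$ by $c(v)$ copies, and each edge by all edges between copies of its endpoints, in the same class. Matchings of the new graph project onto the integral flows of the old one, and the projection preserves profiles.

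From now on $G=(U,V,E)$ denotes the new graph. It has $N$ nodes and at most $N^2/4$ edges, so $r\le N^2$. The largest matching within $A_i$ has size $\nu_i$, and no node has more than $\Delta$ edges in one class. Let $\mathrm{opt}(G)$ be the best profile of a matching, and let $G-v$ be $G$ without the edges at $v$.

**Lemma 2.1** *Given $\mathrm{opt}(G)$, $\mathrm{opt}(G-v)$ for all nodes $v$, and $\mathrm{opt}(G-u-v)$ for all edges $(u,v)$, an optimal matching can be found in time $\tilde O(1)$ with error probability at most $1/N$.*

*Proof.* Call an edge *allowed* if some optimal matching uses it, and a node *critical* if every optimal matching covers it. An edge $(u,v)\in A_i$ is allowed iff adding $1$ to the $i$th entry of $\mathrm{opt}(G-u-v)$ gives $\mathrm{opt}(G)$. A node $v$ is critical iff $\mathrm{opt}(G-v)\ne\mathrm{opt}(G)$.

The bipartite matching polytope is defined by nonnegativity and degree inequalities, and a face is determined by the inequalities that are tight throughout it. Thus a matching is optimal iff it uses only allowed edges and covers all critical nodes. To find one, weight each allowed edge by its number of critical endpoints and compute a maximum-weight matching of allowed edges. □

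It remains to compute $\mathrm{opt}(G)$. The other $O(N^2)$ profiles can be computed at the same time by the same method.

### 2.2 Algebraic Formulation

Let $K$ be a prime field of size $q$, where $N^{12}\le q\le 2N^{12}$. Let $B_i$ be the $U\times V$ matrix with independent uniform entries from $K$ at the edges of $A_i$ and zeros elsewhere. A nonzero minor requires a matching, so $\operatorname{rank}B_i\le\nu_i$.

A *state* is a pair $(\alpha,\beta)$ of subspaces $\alpha\subseteq K^U$ and $\beta\subseteq K^V$. A matrix $B$ acts on states by the *step*
$$S_B(\alpha,\beta)=\big(\alpha\cap(B\beta)^\perp,\ \ \beta\cap(B^\top\alpha)^\perp\big),$$
where $\perp$ refers to the standard bilinear form. The new subspaces are the left and right kernels of the form $a^\top Bb$ on $\alpha\times\beta$. The rank of this form is the *gain* of the step, and both dimensions fall by exactly the gain.

A *run* is a sequence of states obtained by applying consecutive steps $S_{B_i}$. The *true run* is
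$$x_0=(K^U,K^V),\qquad x_i=S_{B_i}(x_{i-1}),\quad 1\le i\le r.$$

**Lemma 2.2** *With probability at least $1-N/q$, the vector of gains of the true run is $\mathrm{opt}(G)$.*

*Proof.* Let $t_1,\ldots,t_r$ be indeterminates. For a state $(\alpha,\beta)$ and an index $i$, write the form $\sum_{j\ge i}t_jB_j$ on $\alpha\times\beta$ as a matrix. Consider the lexicographically largest monomial occurring in any of its minors, counting the empty minor as $1$. By the Cauchy–Binet formula, this monomial does not depend on the bases of $\alpha$ and $\beta$. We claim that its exponents are the gains of steps $i,\ldots,r$ started from $(\alpha,\beta)$.

Let step $i$ have gain $g$ and result $(\alpha',\beta')$. Choose bases in which $B_i$ is
$$\begin{pmatrix}I_g&0\\0&0\end{pmatrix}. \tag{2.1}$$
The basis vectors after the first $g$ span $\alpha'$ and $\beta'$. Every minor has degree at most $g$ in $t_i$, and its coefficient of $t_i^g$ is zero unless it contains the first $g$ rows and columns. If it does contain them, that coefficient is the corresponding minor of $\sum_{j>i}t_jB_j$ on $\alpha'\times\beta'$. Every minor of the latter matrix arises in this way. The claim follows by downward induction on $i$.

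Each monomial in a minor of $\sum_jt_jB_j$ records the profile of a matching, so the gain vector is at most $\mathrm{opt}(G)$. Now take the minor on the endpoints of an optimal matching. The coefficient of the monomial recording $\mathrm{opt}(G)$ is a polynomial of degree at most $N$ in the random entries. It is nonzero, because different matchings contribute different products of entries. Fact 3 completes the proof. □

A node $u\in U$ is *live* in $(\alpha,\beta)$ if some vector of $\alpha$ has a nonzero $u$-coordinate. Live nodes of $V$ are defined using $\beta$. An edge is *live* if both its endpoints are. Entries of $B$ at edges that are not live do not affect the form on $\alpha\times\beta$, hence do not affect the step.

**Lemma 2.3** *Fix a state $x$ and an edge set $A$. Let $B$ have independent uniform entries on $A$ and zeros elsewhere. With probability at least $1-N/q$, no edge of $A$ is live in $S_B(x)$.*

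*Proof.* Let $g$ be the largest gain attained by any choice of entries on $A$. By Fact 3 applied to a $g\times g$ minor, $B$ attains it with probability at least $1-N/q$. Suppose it does, and that $(u,v)\in A$ is live in $S_B(x)=(\alpha',\beta')$. Take $a\in\alpha'$ and $b\in\beta'$ with $a_ub_v\ne0$.

Restrict the form to the first $g$ basis vectors on each side in (2.1), together with $a$ and $b$. Its matrix is $\operatorname{diag}(1,\ldots,1,0)$. Adding $1$ to the $(u,v)$ entry of $B$ adds to this a matrix of rank one with last diagonal entry $a_ub_v$, making the determinant $a_ub_v$. The gain then exceeds $g$, a contradiction. □

## 3 Correcting a Run

The results of this section hold for arbitrary matrices. Define
$$d(\alpha,\tilde\alpha)=\dim\alpha+\dim\tilde\alpha-2\dim(\alpha\cap\tilde\alpha).$$
This is the least number of moves taking $\alpha$ to $\tilde\alpha$, where a move passes to a subspace or superspace whose dimension differs by one. Indeed, each move changes $d$ by one, and going down to the intersection and then up attains the bound. The distance between two states is the sum of the distances between their components. States at distance $1$ are *adjacent*.

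For $x=(\alpha,\beta)$, let
$$W(x)=(K^U/\alpha)\oplus(K^V/\beta^\perp).$$
A *token* at $x$ is a nonzero element of $W(x)$ of the form $(a,0)$ or $(0,b)$. These *describe* the adjacent states $(\alpha+\langle a\rangle,\beta)$ and $(\alpha,\beta\cap b^\perp)$, respectively. The other states adjacent to $x$ are described in the same way after exchanging the roles of $U$ and $V$.

**Lemma 3.1** *Let $x'=S_B(x)$. There are linear maps $P,Q:W(x)\to W(x')$, computable in time $\tilde O(1)$, with the following property. If the token $\xi$ describes $\tilde x$, then $S_B(\tilde x)$ is described by the token $P\xi$ when $P\xi\ne0$, and by the token $Q\xi$ otherwise.*

*Proof.* Write $x=(\alpha,\beta)$, $x'=(\alpha',\beta')$ and $S_B(\tilde x)=(\tilde\alpha',\tilde\beta')$. We have $\beta'^\perp=\beta^\perp+B^\top\alpha$. Thus $B^\top$ induces a map $\alpha\to K^V/\beta^\perp$ with kernel $\alpha'$ and image $\beta'^\perp/\beta^\perp$. Choose a linear map $\lambda:K^V/\beta^\perp\to\alpha$ that is a right inverse on this image, and put
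$$P(a,b)=(0,\ B^\top a+b),\qquad Q(a,b)=(a-\lambda(B^\top a+b),\ 0).$$
Both vanish in $W(x')$ when $a\in\alpha$ and $b\in\beta^\perp$, so they are well defined.

Suppose $\xi=(a,0)$. Then $\tilde\beta'=\beta'\cap(B^\top a)^\perp$, and $\tilde\alpha'$ consists of the $w\in\alpha+\langle a\rangle$ with $B^\top w\in\beta^\perp$. If $B^\top a\notin\beta'^\perp$, every such $w$ lies in $\alpha$. Hence $\tilde\alpha'=\alpha'$, and $P\xi$ describes the new state. Otherwise $\tilde\beta'=\beta'$, and $\tilde\alpha'$ is spanned by $\alpha'$ and the vector $a-\lambda(B^\top a)\notin\alpha$. In this case $Q\xi$ describes it.

Suppose $\xi=(0,b)$. Then $\tilde\beta'=\be'\cap b^\perp$ with $\be'=\beta'$, and $\tilde\alpha'$ consists of the $w\in\alpha$ with $B^\top w\in\beta^\perp+\langle b\rangle$. If $b\notin\beta'^\perp$, then $\tilde\alpha'=\alpha'$, and $P\xi$ describes the new state. Otherwise $\tilde\beta'=\beta'$ and $\tilde\alpha'=\alpha'+\langle\lambda(b)\rangle$. Here $\lambda(b)\notin\alpha'$ because $b\notin\beta^\perp$, so $Q\xi$ describes it. □

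**Lemma 3.2**

(i) *For all states $x,y$, we have $d(S_B(x),S_B(y))\le d(x,y)$.*

(ii) *If $x=(\alpha,\beta)$ and the form $B-C$ has rank $\mu$ on $\alpha\times\beta$, then $d(S_B(x),S_C(x))\le4\mu$.*

*Proof.* By Lemma 3.1, a step preserves adjacency, which gives (i). For (ii), the left kernel of $B-C$ has codimension $\mu$ in $\alpha$. The left kernels of $B$ and $C$ have the same intersection with it, and each is within distance $\mu$ of that intersection. The same holds on the right. □

A token may change sides many times during a run, and each change depends on the earlier ones. Nevertheless, its whole course can be found at once.

**Lemma 3.3** *Given a run $z_s,\ldots,z_t$ and a state adjacent to $z_s$, the run from that state through the same steps can be computed in time $\tilde O(1)$.*

*Proof.* Exchanging $U$ and $V$ if necessary, assume that the new state is described by a token.

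Given a list $L_1,\ldots,L_p$ of linear maps $W\to W'$, define its *value* at $\xi$ to be the first nonzero $L_j\xi$, or $0$ if there is none. To *prune* the list, delete every $L_j$ that vanishes on $\bigcap_{l<j}\ker L_l$. A deleted map is never the first to give a nonzero result, so pruning changes no value. Each remaining map strictly decreases the running intersection of kernels, so at most $\dim W$ maps remain. All the deletion tests are rank computations and can be done in parallel.

Say that a list *represents* an interval $(i,j]$ of steps if its value at every token at $z_i$ is a token at $z_j$ describing the result of those steps. By Lemma 3.1, the list $P,Q$ represents a single step.

Suppose $(L_a)$ represents $(i,j]$ and $(M_b)$ represents $(j,l]$. Then the products $M_bL_a$, ordered first by $a$ and then by $b$, represent $(i,l]$. To see this, take a token $\xi$ and the first $a$ with $L_a\xi\ne0$. Products with smaller $a$ vanish at $\xi$. Since $L_a\xi$ is a token, some $M_bL_a\xi$ is nonzero, and the first such is the required value.

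All the spaces $W(z_i)$ have dimension at most $N$. We can therefore multiply lists along a balanced binary tree, pruning after each product, without ever holding a list longer than $N^2$. Do this for all intervals $(s,j]$ in parallel, and evaluate the resulting lists at the given token. □

**Theorem 3.4** *Given states $y_0,\ldots,y_r$ and an integer $k\ge1$, in time $\tilde O(k)$ we can either compute the true run or report failure. There is no failure if $d(y_i,x_i)\le k$ for all $i$.*

*Proof.* Replace $y_0$ by $x_0$, and divide $(0,r]$ recursively into halves. Working upward, we compute for each interval $(s,t]$ the run that starts from $y_s$. A single step is computed directly.

Suppose this has been done for the halves $(s,u]$ and $(u,t]$, and that the left run ends at $z$. Report failure if $d(z,y_u)>2k$. Otherwise, transform $y_u$ into $z$ by at most $2k$ moves, updating the right run after each move by Lemma 3.3. The two runs can now be joined. There are $O(\log N)$ levels, and the intervals of one level are handled in parallel.

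If $d(y_i,x_i)\le k$ for all $i$, then Lemma 3.2(i) gives $d(z,x_u)\le d(y_s,x_s)\le k$. Thus $d(z,y_u)\le2k$. □

## 4 A Parallel Algorithm

### 4.1 Overview of the Algorithm

The *defect* of a sequence $y_0=x_0,y_1,\ldots,y_r$ with respect to matrices $C_1,\ldots,C_r$ is
$$\sum_{i=1}^r d\big(y_i,S_{C_i}(y_{i-1})\big).$$
If the defect with respect to the $B_i$ is at most $k$, then Lemma 3.2(i) and the triangle inequality give $d(y_i,x_i)\le k$ for every $i$. Theorem 3.4 then applies.

We first show how to obtain small defect when the sum of the ranks of the matrices is small. This is enough for sparse graphs. For dense graphs, we apply the same procedure to a succession of random subgraphs, and show that one of them gives a sequence close to the true run.

### 4.2 Alternating Between the Sides

If all the $\beta$-components of a run were known, all the $\alpha$-components could be computed simultaneously, and conversely. We alternate between these two computations.

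**Lemma 4.1** *Let $C_1,\ldots,C_r$ be matrices whose ranks sum to at most $H$, and let $T\ge1$ be an integer. In time $\tilde O(T)$ we can compute states $y_0=x_0,y_1,\ldots,y_r$ such that*

(i) *the defect with respect to the $C_i$ is at most $H/T$;*

(ii) *$y_i\subseteq S_{C_i}(y_{i-1})$ in each component;*

(iii) *$y_i$ depends only on $T$ and $C_1,\ldots,C_i$.*

*Proof.* Put $\beta^0_i=K^V$ for all $i$. For $t=1,\ldots,T$, compute first all $\alpha_i^t$ and then all $\beta_i^t$ by
$$\alpha_i^t=\bigcap_{j=1}^i\big(C_j\beta_{j-1}^{t-1}\big)^\perp,\qquad
\beta_i^t=\bigcap_{j=1}^i\big(C_j^\top\alpha_{j-1}^{t}\big)^\perp,$$
where an empty intersection is the whole space. Each iteration takes time $\tilde O(1)$. Write $y_i^t=(\alpha_i^t,\beta_i^t)$ and return $y_i=y_i^T$. Property (iii) is immediate.

Both formulas reverse inclusion, and $\beta_i^1\subseteq\beta_i^0$. By induction, $\beta_i^t$ decreases and $\alpha_i^t$ increases with $t$. The second component of $S_{C_i}(y_{i-1}^t)$ is exactly $\beta_i^t$. Its first component is
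$$\alpha_{i-1}^t\cap(C_i\beta_{i-1}^t)^\perp\ \supseteq\ \alpha_{i-1}^t\cap(C_i\beta_{i-1}^{t-1})^\perp=\alpha_i^t.$$
This proves (ii). It also shows that the defect $\delta_t$ of the $t$th sequence satisfies
$$\delta_t\le\sum_i\big(\dim C_i\beta_{i-1}^{t-1}-\dim C_i\beta_{i-1}^{t}\big).$$
Summing over $t$ gives $\delta_1+\cdots+\delta_T\le H$.

The gain of $C_i$ on $y_{i-1}^t$ is $g_i=\dim\beta_{i-1}^t-\dim\beta_i^t$. Therefore
$$\delta_t=\sum_i\big(\dim\alpha_{i-1}^t-g_i-\dim\alpha_i^t\big)
=\operatorname{codim}\alpha_r^t-\operatorname{codim}\beta_r^t.$$
The right-hand side does not increase with $t$, so $\delta_T\le H/T$. □

**Corollary 4.2** *The true run can be computed in time $\tilde O(\sqrt h)$.*

*Proof.* Apply Lemma 4.1 to the $B_i$ with $T=\lceil\sqrt h\,\rceil$, and then Theorem 3.4 with $k=T$. □

### 4.3 Sampling Stars

The *star* $(v,i)$ is the set of edges of $A_i$ at $v$. We consider only nonempty stars, and distinguish stars by their labels $(v,i)$. Every edge lies in two stars, so the sizes of the stars sum to at most $N^2$. A matrix supported on $s$ stars has rank at most $s$, since each star lies in one row or column.

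Fix integers $1\le k,D\le N$. A star is *large* if it has more than $D$ edges. Let $L$ be the number of large stars. Then $L\le N^2/D$, and $L=0$ if $D\ge\Delta$. Put
$$\ell=\lceil2\log_2N\rceil,\qquad R=\lceil N\ell/k\rceil,\qquad \theta=N\ln(r+1)+7\ln N,$$
$$H=2\big(L+1+R(2ND+\theta)\big),\qquad T=\lceil H/k\rceil.$$

Each star has a probability $p(v,i)$, initially $1$ for large stars and $2^{-\ell}$ for the others. Perform $R$ *phases*, each consisting of the following operations.

1. Choose each star independently with its current probability. Obtain $\hat B_i$ from $B_i$ by replacing with zero every entry that lies in no chosen star.
2. Apply the procedure of Lemma 4.1 to the $\hat B_i$ with parameter $T$, and save the resulting sequence $y_0,\ldots,y_r$.
3. Call an edge of $A_i$ *open* if it is live in $y_{i-1}$ and lies in no large star. For every star containing an open edge, replace its probability $p$ by $\min(2p,1)$.

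The entries of the $B_i$ stay the same throughout. The phases take time $\tilde O(RT)$.

We first check that Lemma 2.3 applies despite this reuse of the entries. Imagine that a uniform $\ell$-bit number is drawn in advance for each star in each phase, and that the star is chosen when this number is less than $2^\ell p$. Fix these numbers and $B_1,\ldots,B_{i-1}$. Operation 3 updates class $i$ using only $y_{i-1}$. By Lemma 4.1(iii) and induction on the phases, both $y_{i-1}$ and the chosen stars of class $i$ are now determined in every phase. So is $x_{i-1}$. The entries of $B_i$ are still independent and uniform.

By Lemma 2.3, the following therefore hold for all $i$, except with probability at most $(R+1)rN/q=O(N^{-5})$.

(a) No edge of $A_i$ is live in $x_i$.

(b) In every phase, no edge of a chosen star of class $i$ is live in $y_i$.

**Lemma 4.3** *With probability $1-O(N^{-5})$, at most $H$ stars are chosen in every phase.*

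*Proof.* For a function $\tau:U\cup V\to\{1,\ldots,r,\infty\}$, let $Z(\tau)$ be the set of stars $(v,i)$ containing an edge whose endpoints both have $\tau>i$. Consider one phase, and condition on the $B_i$ and on the earlier phases. For fixed $\tau$, if the probabilities of the stars in $Z(\tau)$ sum to more than $\theta$, the chance that none is chosen is at most $e^{-\theta}$. There are $(r+1)^N$ functions $\tau$. Hence, except with probability $N^{-7}$, every $Z(\tau)$ containing no chosen star has total probability at most $\theta$.

The states $y_i$ of the phase decrease with $i$, by Lemma 4.1(ii). Let $\tau(v)$ be the first $i$ for which $v$ is not live in $y_i$, or $\infty$ if there is none. By (b), $Z(\tau)$ contains no chosen star. Doubling probabilities within $Z(\tau)$ thus adds at most $\theta$ to the total.

Any other star affected by operation 3 contains an open edge, say of class $i$, with an endpoint $w$ such that $\tau(w)=i$. This edge lies in the star $(w,\tau(w))$, which is not large. There are at most $ND$ such edges. They lie in at most $2ND$ stars, each of which gains at most $1$.

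Initially the probabilities sum to at most $L+1$. Outside the exceptional events, their sum therefore never exceeds $L+1+R(2ND+\theta)=H/2$. In a phase that starts with sum at most $H/2$, the Chernoff bound shows that more than $H$ stars are chosen with probability at most $e^{-H/6}=O(N^{-7})$. A union bound over the $R=O(N\log N)$ phases finishes the proof. □

**Lemma 4.4** *Suppose that* (a) *holds and that at most $H$ stars are chosen in every phase. Then in some phase, $d(y_i,x_i)\le5k$ for all $i$.*

*Proof.* Call the star $(v,i)$ *essential* if $v$ is live in $x_{i-1}$ but not in $x_i$. There are at most $N$ essential stars. By (a), they contain every edge of $A_i$ that is live in $x_{i-1}$.

An essential star is *missed* in a phase if it contains an open edge but is not chosen. Its probability must then be less than $1$, and it is doubled. This can happen at most $\ell$ times to each star. Hence some phase has at most $N\ell/R\le k$ missed stars. Fix such a phase, and let $\mu_i$ be the number of missed stars of class $i$.

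Obtain $C_i$ from $B_i$ by keeping only the entries in chosen or essential stars. None of the discarded entries is at an edge live in $x_{i-1}$, so
$$S_{C_i}(x_{i-1})=x_i.$$

Now consider an edge that is live in $y_{i-1}$ and at which $C_i$ and $\hat B_i$ differ. It lies in an essential star and in no chosen star. Large stars are always chosen, so the edge is open and that essential star is missed. It follows that the form $C_i-\hat B_i$ has rank at most $\mu_i$ on $y_{i-1}$. By both parts of Lemma 3.2,
$$d(y_i,x_i)\le d\big(y_i,S_{\hat B_i}(y_{i-1})\big)+4\mu_i+d(y_{i-1},x_{i-1}).$$
The ranks of the $\hat B_i$ sum to at most $H$. By Lemma 4.1(i), the first terms on the right sum over $i$ to at most $H/T\le k$. The second terms sum to at most $4k$. Since $y_0=x_0$, the result follows. □

### 4.4 The Algorithm

Split the nodes as in Section 2.1 and draw the matrices $B_i$. There are two ways to compute the true run. The first is Corollary 4.2.

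The second is to perform the phases of Section 4.3, and then apply Theorem 3.4 with parameter $5k$ to all the saved sequences in parallel. Any application that does not report failure returns the true run, so we need not know which phase is the good one. By Lemmas 4.3 and 4.4, at least one succeeds with probability $1-O(N^{-5})$. Since $R=\tilde O(N/k)$ and $T=\tilde O(L/k+N^2D/k^2)$, the time is
$$\tilde O(RT+k)=\tilde O\!\left(\frac{NL}{k^2}+\frac{N^3D}{k^3}+k\right).$$

If $D=\lceil N^{3/7}\rceil$ and $k=\lceil N^{6/7}\rceil$, then $L\le N^{11/7}$ and all three terms are $O(N^{6/7})$. If instead $D=\Delta$ and $k=\lceil\Delta^{1/4}N^{3/4}\rceil$, then $L=0$ and the remaining terms are $O(\Delta^{1/4}N^{3/4})$. Both choices satisfy $k,D\le N$. The parameters $h$, $N$ and $\Delta$ only determine which alternative is fastest, so we may run the three alternatives side by side and stop at the first success. In Corollary 4.2 we may use $\max(1,\sum_i\operatorname{rank}B_i)\le h$ in place of $h$.

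By Lemma 2.2, the gains of the true run equal $\mathrm{opt}(G)$ except with probability $N/q$. At the same time, compute the other $O(N^2)$ profiles required by Lemma 2.1. Deleting edges increases none of our parameters. All the profiles are correct with probability $1-O(N^{-3})$. Lemma 2.1 then gives an optimal matching, which we project back to a flow. This proves our main result.

**Theorem 4.5** *Consider a lexicographic flow problem with positive integer capacities, no anchors, any number of priorities and arbitrary ties. Let $N$, $h$ and $\Delta$ be as in Section 2. With probability $1-O(1/N)$, a randomized parallel algorithm using $N^{O(1)}$ processors finds an integral lexicographically maximum flow in time*
$$\tilde O\Big(\min\big(h^{1/2},\ N^{6/7},\ \Delta^{1/4}N^{3/4}\big)\Big).$$
*In particular, for unit capacities on $n$ nodes and $m$ edges, the time is $\tilde O(\min(m^{1/2},\,n^{6/7},\,\Delta^{1/4}n^{3/4}))$.*
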